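\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DA}{\Delta_A}
\newcommand{\Dy}{\Delta_y}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\oL}{\overline{\Lambda}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{The price of incoherence in\\ sparse linear regression with quantized data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robustness of sparse linear regression to quantization is often derived from a small mutual coherence. We show that a small coherence also limits robustness. Consider $k$-sparse signals in $\R^n$, worst-case entrywise errors on predictors and measurements, and a matrix with $m\le n/k$ rows and columns of at most unit norm. If the coherence is at most $2/k$, every decoder amplifies small errors, in the $\ell_1$-norm, by a factor of order at least $k^{5/4}(\log k)^{1/4}$. For $k^5\le n\le k^{O(1)}$, we construct such matrices on which a linear program attains this order. Earlier coherence guarantees give no better than $k^{3/2}$, whereas the optimum without a coherence constraint is $k$. More generally, for $k^{1+\varepsilon}\le m\le n\le k^{1/\varepsilon}$ we find the optimal order at every achievable coherence, allowing a factor $1+\varepsilon$ in the coherence and in the number of rows.
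\end{abstract}

\section{Introduction}\label{sec:intro}
In sparse linear regression, a vector $\alpha\in\R^n$ with at most $k$ non-zero components has to be estimated from $y=A\alpha$, where $A\in\R^{m,n}$. When the data are stored or transmitted in low precision, each number is known only up to a bounded error. The quantity of interest is then the \emph{amplification factor}, that is, the ratio between the $\ell_1$ recovery error and the entrywise error on the data. We normalize the columns of the matrix in the Euclidean norm, and $\alpha$ in the $\ell_1$-norm.

A classical way to bound this factor is to assume that the mutual coherence $\mu$ is of order $1/k$ or smaller. For errors on $y$, Donoho and Elad \cite{de06} obtain a factor of order $k\sqrt m$. Euclidean estimates such as those in \cite{cwx10} reduce it to $\sqrt{km}$. Rosenbaum and Tsybakov \cite{rt10} reach the same order for entrywise errors on $A$. Perturbed matrices are also studied in \cite{hs10}, and $\ell_p$ constraints for quantized measurements in \cite{jhf11}. In the compressed setting, the Welch bound \cite{wel74} forces $m$ to be at least of order $k^2$. None of these coherence guarantees is therefore better than $k^{3/2}$.

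Cerone, Fosson, and Regruto \cite{cfr19} consider the case where both $A$ and $y$ are quantized by an unknown rule with bounded error. For non-negative signals, they reduce the problem to linear programming (LP). They also state a coherence guarantee that admits errors of order $1/k$ on the entries of $A$, whatever the value of $m$. This raises a question: can any incoherent matrix tolerate errors of order $1/k$, or is $k^{-3/2}$ the true limit?

We prove that, under strong compression, the exponent is neither $1$ nor $3/2$, but $5/4$. The following table gives the order of the best amplification factor over all decoders and over all matrices with unit columns and $m\le n/k$ rows, for $k^5\le n\le k^D$ and fixed $D$.
\begin{center}
\begin{tabular}{ll}
\hline
Constraint on the matrix & Best amplification factor\\
\hline
none & $k$\\
restricted isometry property (RIP) & $k(\log k)^{1/2}$\\
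$\mu\le 2/k$ & $k^{5/4}(\log k)^{1/4}$\\
$\mu\le 2/k$ and tight frame & at least $k^{3/2}/\log k$\\
\hline
\end{tabular}
\end{center}
The first three values are attained by the LP of \cite{cfr19}. The third one is a special case of our main result, a lower bound that holds for all $m,n,k,\mu$ and is matched by a construction in a polynomial range of dimensions. The last line shows that tight frames, which include the matrices meeting the Welch bound, are far from optimal.

The first line is essentially a consequence of known facts on expanders \cite{bgiks08} and partial colorings \cite{spe85}. The upper bound in the second line is also standard \cite{fr13}. We are not aware of earlier versions of the other bounds. The closest lower bounds show that RIP and incoherent matrices cannot have very sparse columns \cite{cha10,nn13}; see \cite{agr16} for $\ell_p$ versions of the RIP. They do not limit the amplification factor of dense matrices. Our proof combines the counting of large entries used in \cite{cha10,nn13}, the higher-order Welch inequalities \cite{wel74,alo09}, and the pigeonhole and entropy method of Beck and Spencer \cite{bec81,spe85}. Our main construction places random signs on the polynomial supports of DeVore \cite{dev07}, as in the sparse embeddings of Kane and Nelson \cite{kn14}.

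Section \ref{sec:ps} sets the model, and Section \ref{sec:lp} relates the recovery error to two constants of the matrix. The lower bounds are proved in Section \ref{sec:ar}, and the constructions are given in Section \ref{sec:des}. Section \ref{sec:con} collects the conclusions.

\section{Problem statement}\label{sec:ps}
We adopt the model of \cite{cfr19}. The decoder receives
\[
B=\mathcal Q(A)=A+\delta_A,\qquad z=\mathcal Q(y)=A\alpha+\delta_y .
\]
The entries of $\delta_A$ and $\delta_y$ are bounded in magnitude by known constants $\DA$ and $\Dy$, and are otherwise arbitrary. We set $\Delta:=\DA+\Dy>0$.

\begin{assumption}\label{ass}
The vector $\alpha$ is non-negative and $k$-sparse, with $1\le k\le n$ and $\|\alpha\|_1\le1$. The columns of $B$ satisfy $\|B_j\|_2\le1$ and $|B_j^TB_h|\le\mu$ for $j\ne h$, where $0<\mu\le1$.
\end{assumption}

\begin{problem}
Under Assumption \ref{ass}, find the smallest worst-case error $\|\widehat x-\alpha\|_1$ that can be obtained by choosing both $B\in\R^{m,n}$ and the decoder $\widehat x=\widehat x(B,z)$.
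\end{problem}

We write $b^i$ for the $i$-th row of $B$, and $G:=B^TB$. Logarithms are natural, and $c,C$ denote positive constants, which are absolute unless otherwise stated. The answer is expressed by
\begin{equation}\label{eq:sigma}
\sigma^2:=\min\left\{\mu\sqrt{\frac{k}{sL}},\ \frac1L\right\}+\mu+\frac mn,
\end{equation}
where
\[
L:=\log\frac{en}{k},\qquad s:=\max\left\{1,\left\lfloor\frac{\log n}{2\log(2/\mu)}\right\rfloor\right\}.
\]

\section{The linear programming approach}\label{sec:lp}
Each component of $\delta_Ax$ can independently take any value of magnitude at most $\DA\|x\|_1$. Hence, a vector $x$ can have generated the data if and only if
\begin{equation}\label{eq:cons}
\|z-Bx\|_\infty\le\Dy+\DA\|x\|_1 .
\end{equation}
The LP of \cite{cfr19} minimizes $\|x\|_1$ over the vectors $x\succeq0$ that satisfy \eqref{eq:cons}. Let
\[
\cone:=\{w\in\R^n:\ \|w_S\|_1\ge\tfrac12\|w\|_1\text{ for some $S$ with }|S|=k\},
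\]
and define, with the suprema taken over $w\neq0$,
\[
\Lambda(B):=\sup_{w\ k\text{-sparse}}\frac{\|w\|_1}{\|Bw\|_\infty}\ \le\
\oL(B):=\sup_{w\in\cone}\frac{\|w\|_1}{\|Bw\|_\infty}.
\]
The next statement is elementary. Its second part follows the argument in \cite{rt10}.

\begin{result}\label{res}
Under Assumption \ref{ass}, every decoder has worst-case $\ell_1$ error at least $\frac12\min\{1,\Lambda(B)\Delta\}$. Every solution $x^\star$ of the LP satisfies $\|x^\star-\alpha\|_1\le2\oL(B)\Delta$.
\end{result}
\begin{proof}
Let $w$ be $k$-sparse with $\|w\|_1=1$ and $\|Bw\|_\infty=1/\Lambda(B)$. Set $\lambda=\min\{1,\Lambda(B)\Delta\}$. The signals $\alpha^\pm=(|w|\pm\lambda w)/2$ satisfy Assumption \ref{ass}, and their $\ell_1$-norms add up to one. By \eqref{eq:cons}, the vectors $z$ compatible with them form two cubes whose radii add up to $2\Dy+\DA$. The centers are at distance at most $\Delta$, so the cubes intersect. Since $\|\alpha^+-\alpha^-\|_1=\lambda$, the first claim follows.

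The true signal is feasible, so $\|x^\star\|_1\le\|\alpha\|_1$, which implies $x^\star-\alpha\in\cone$. Applying \eqref{eq:cons} to both vectors gives $\|B(x^\star-\alpha)\|_\infty\le2\Delta$.
\end{proof}

\begin{remark}
We recall what coherence alone guarantees; compare \cite{cwx10,rt10}. Let $B$ have unit columns, let $w\in\cone$ with associated set $S$, and let $\zeta$ be the sign vector of $w_S$. Then
\begin{equation}\label{eq:coh}
(B\zeta)^TBw\ge(1+\mu)\|w_S\|_1-\mu k\|w\|_1\ge\frac{1-(2k-1)\mu}{2}\|w\|_1 .
\end{equation}
If $\mu<1/(2k-1)$, then $\|B\zeta\|_1\le\sqrt{3km/2}$, and thus $\oL(B)\le\sqrt{6km}/(1-(2k-1)\mu)$.

No bound that depends only on $G$ and $m$ can improve the order $\sqrt{km}$. Indeed, some $w$ with $k$ entries $\pm1$ has $\|Bw\|_2\le\sqrt k$, and an orthogonal matrix $U$ can make all the entries of $UBw$ equal. Then $\Lambda(UB)\ge\sqrt{km}$.
\end{remark}

\section{Analysis of the limits of robustness}\label{sec:ar}
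In this section, we prove a lower bound that requires no relation among the dimensions.

\begin{theorem}\label{th:low}
Under Assumption \ref{ass}, $\Lambda(B)\ge ck/\sigma$, with $\sigma$ as in \eqref{eq:sigma}. Consequently, every decoder has worst-case $\ell_1$ error at least $c\min\{1,k\Delta/\sigma\}$.
\end{theorem}

The idea is that incoherence excludes both many large entries and many rows with large energy. Most measurements of a random sparse signal then stay inside a single quantization cell, and the others carry too little information to identify the support. We need three lemmas. In the first one, $H$ denotes the Shannon entropy.

\begin{lemma}\label{lem:ent}
Let $Y$ be a finite sum of independent centered random variables, each bounded by $1$ in magnitude, with $\E Y^2\le v$. For $r\ge1$, let $Z$ be the integer nearest to $Y/(4r)$. Then $H(Z)\le7\min\{v,v^r\}$.
\end{lemma}
\begin{proof}
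Let $a=\E|Z|$; we may assume $a>0$. We compare the law of $Z$ with the distribution on $\mathbb Z$ proportional to $(a/(1+a))^{|j|}$. Gibbs' inequality and $\log(1+u)\le\sqrt u$ give
\[
H(Z)\le\log(1+2a)+a\log(1+1/a)\le3\sqrt a .
\]
If $v>1$, it suffices to note that $|Z|\le|Y|/2$, so that $a\le\sqrt v/2$.

If $v\le1$, we use Bennett's estimate $\E e^{\pm\lambda Y}\le\exp(v(e^\lambda-1-\lambda))$ \cite{blm13} with $e^\lambda=e/v$. It gives $\Pr(|Y|\ge u)\le2e^e(v/e)^u$. Therefore,
\[
a\le\sum_{j\ge1}\Pr\big(|Y|\ge2r(2j-1)\big)\le2e^ev^{2r}\sum_{j\ge1}e^{2-4j}\le5v^{2r}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:col}
Let $\tau>0$, $r\ge1$, and $v_i:=k\|b^i\|_2^2/(n\tau^2)$. Suppose that a set $J$ of at least $n/2$ columns has all its entries bounded by $\tau$ in magnitude, and that
\begin{equation}\label{eq:budget}
\sum_{i=1}^m\min\{v_i,v_i^r\}\le10^{-4}kL .
\end{equation}
Then there is $w\in\{0,\pm1\}^n$ with $k/512\le\|w\|_1\le k$ such that
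\begin{equation}\label{eq:w}
\|Bw\|_\infty\le4r\tau,\qquad
\|Bw\|_4^4\le C\Big(\frac{k^2}{n^2}\|G\|_F^2+k\max_{j\in J}\|B_j\|_4^4\Big).
\end{equation}
In particular, $\Lambda(B)\ge k/(2048r\tau)$.
\end{lemma}
\begin{proof}
If $k<512$, any coordinate vector indexed by $J$ works. Let $k\ge512$. Draw $x\in\{0,1\}^n$ supported in $J$, with independent components equal to $1$ with probability $\theta=k/(16|J|)\le k/(8n)$. Let $Y=B(x-\E x)/\tau$, and let $Z$ be the componentwise rounding of $Y/(4r)$. Since $\E Y_i^2\le v_i$, Lemma \ref{lem:ent} and \eqref{eq:budget} yield
\[
H(Z)\le\sum_iH(Z_i)\le kL/1024 .
\]

Call $x$ \emph{typical} if the following conditions hold:
\begin{itemize}
\item[(i)] $k/32\le\|x\|_1\le3k/32$;
\item[(ii)] $\|Y\|_4^4\le8\,\E\|Y\|_4^4$;
\item[(iii)] the value taken by $Z$ has probability at least $e^{-kL/256}$.
\end{itemize}
By Chebyshev's inequality, (i) fails with probability at most $64/k\le1/8$. By Markov's inequality, (ii) and (iii) fail with probabilities at most $1/8$ and $1/4$. At most $e^{kL/256}$ values of $Z$ satisfy (iii). Hence, there is a set $\mathcal F$ of typical vectors, all with the same $Z$, such that
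\[
\Pr(x\in\mathcal F)\ge\tfrac12e^{-kL/256}>e^{-kL/128}.
\]

Fix $x'\in\mathcal F$ and let $u=\|x'\|_1\ge k/32$. The probability that the support of $x$ contains at least half of the support of $x'$ is at most
\[
2^u\theta^{u/2}\le(k/2n)^{k/64}\le e^{-kL/128}.
\]
Thus, some $x\in\mathcal F$ has $\|x-x'\|_1\ge k/64$. Set $w=x-x'$. Condition (i) gives $\|w\|_1\le k$, and the equality of the rounded vectors gives the first bound in \eqref{eq:w}. The second one follows from (ii), because
\[
\tau^4\,\E\|Y\|_4^4\le3\theta^2\sum_i\|b^i\|_2^4+\theta\sum_{j\in J}\|B_j\|_4^4
\]
and $\sum_i\|b^i\|_2^4\le\|BB^T\|_F^2=\|G\|_F^2$.
\end{proof}

The third lemma collects the consequences of incoherence.

\begin{lemma}\label{lem:rows}
Under Assumption \ref{ass}, let $\tau_0^2:=4(\mu+m/n)$ and $\bar\mu:=2\mu+\sqrt m/n$. Then:
\begin{itemize}
\item[(a)] at least $n/2$ columns have all their entries bounded by $\tau_0$ in magnitude;
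\item[(b)] $\|G\|_F\le\sqrt m+n\mu$;
\item[(c)] every set $I$ of at most $M$ rows satisfies $\frac1n\sum_{i\in I}\|b^i\|_2^2\le\bar\mu\sqrt{e(1+M/s)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that a row has $u$ entries larger than $\tau_0$ in magnitude, and let $\zeta$ carry their signs. Then $u^2\tau_0^2\le\|B\zeta\|_2^2\le u+\mu u^2$, so $u\le n/(4m)$. The whole matrix thus has at most $n/4$ such entries.

(b) Since $G$ has rank at most $m$, we have $\|G\|_F^2\le\operatorname{tr}G+n^2\mu^2\le\sqrt m\|G\|_F+n^2\mu^2$. Solving this inequality gives the claim.

(c) Let $G^{\circ s}$ be the entrywise $s$-th power of $G$. We have $\|G^{\circ s}\|_F\le n\bar\mu^s$. For $s=1$, this follows from (b). For $s\ge2$, the definition of $s$ gives $n\mu^{2s}\ge1$, whence $\|G^{\circ s}\|_F^2\le n+n^2\mu^{2s}\le2n^2\mu^{2s}$.

Let $G_I$ be the Gram matrix of the columns restricted to the rows in $I$. Both $G_I$ and $G-G_I$ are positive semidefinite. By the Schur product theorem, so are $G_I^{\circ s}$ and $G^{\circ s}-G_I^{\circ s}$. It follows that $\|G_I^{\circ s}\|_F\le n\bar\mu^s$. Moreover, $G_I^{\circ s}$ is a Gram matrix of symmetric tensors, so its rank is at most $\binom{M+s-1}{s}\le(e(1+M/s))^s$. By the Jensen and Cauchy--Schwarz inequalities,
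\[
n\Big(\frac{\operatorname{tr}G_I}{n}\Big)^s\le\operatorname{tr}G_I^{\circ s}\le\big(e(1+M/s)\big)^{s/2}\,n\bar\mu^s .
\]
Since $\operatorname{tr}G_I=\sum_{i\in I}\|b^i\|_2^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
If $m<k$, then $\Lambda(B)=\infty$. Let $m\ge k$. We apply Lemma \ref{lem:col} with $r=3$, $\tau^2=10^6\sigma^2\ge\tau_0^2$, and the set $J$ of Lemma \ref{lem:rows}(a). Only \eqref{eq:budget} has to be checked.

If the minimum in \eqref{eq:sigma} equals $1/L$, then $\sum_iv_i\le k/\tau^2\le10^{-6}kL$.

Otherwise, $m\ge k$ implies $\bar\mu\sqrt{k/(sL)}\le2\sigma^2$. Sort the rows so that $v_1\ge v_2\ge\cdots$, and set $v_i=0$ for $i>m$. Let $M_0=\lceil kL\rceil$, and note that $M_0\ge\log(en)\ge s$. For $M\ge M_0$, Lemma \ref{lem:rows}(c) gives
\[
\sum_{i\le M}v_i\le\frac{k\bar\mu}{\tau^2}\sqrt{\frac{2eM}{s}}\le\delta\sqrt{M_0M},\qquad\delta:=5\cdot10^{-6}.
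\]
In particular, $v_M\le\delta\sqrt{M_0/M}$ for $M\ge M_0$. Therefore,
\[
\sum_i\min\{v_i,v_i^3\}\le\delta M_0+\delta^3M_0^{3/2}\sum_{M>M_0}M^{-3/2}\le3\delta M_0\le10^{-4}kL .
\]
The statement on decoders follows from Result \ref{res}.
\end{proof}

We now specialize to the range of $\mu$ in which coherence guarantees apply.

\begin{theorem}\label{th:54}
Let Assumption \ref{ass} hold with $k\ge2$, $\mu=2/k$, and $m\le n/k$. Then
\begin{equation}\label{eq:54}
\Lambda(B)\ge c\min\left\{\frac{k^{5/4}(\log n)^{1/2}}{(\log k)^{1/4}},\ k^{3/2}\right\}\ge c\,k^{5/4}(\log k)^{1/4}.
\end{equation}
If, in addition, $B$ is a tight frame with unit columns, then $\Lambda(B)\ge ck^{3/2}/\log k$.
\end{theorem}
\begin{proof}
We may assume $m\ge k$. Then $n\ge k^2$, $L\ge\frac12\log n$, and $s\ge\log n/(4\log k)$. Hence
\[
\sigma^2\le\frac{6\sqrt{\log k}}{\sqrt k\,\log n}+\frac3k,
\]
and Theorem \ref{th:low} gives \eqref{eq:54}.

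For a tight frame, $BB^T=(n/m)I_m$ and $\|G\|_F=n/\sqrt m$. Lemma \ref{lem:rows}(b) then gives $m\ge k^2/9$. Take $\tau^2=9e/k\ge\tau_0^2$ and $r=\log(10^4k)$. Every $v_i$ equals $k^2/(9em)\le 1/e$, so $\sum_iv_i^r\le k^2e^{-r}/9\le10^{-4}k$. Lemma \ref{lem:col} concludes the proof.
\end{proof}

\begin{remark}
These bounds show that \cite[Theorem 1]{cfr19} cannot hold as printed. Its hypotheses imply that the columns have norm below one and that $\mu\le2/k$. They are satisfied, for instance, with columns of norm $1/2$, $\mu\le1/(16k)$, and $\DA=1/(8k)$, and the stated error bound then tends to zero with $\Dy$. By Theorem \ref{th:54}, if $m\le n/k$ and $k$ is large, every decoder has worst-case error at least $1/2$ for this $\DA$. The proof in \cite{cfr19} identifies the feasible set with $\{x:\|z-Ax\|_\infty\le\Dy\}$, which is in general smaller than the set defined by \eqref{eq:cons}. The LP formulation itself is not affected.
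\end{remark}

\begin{remark}
The RIP is suggested in \cite{cfr19} as an alternative to coherence, and its price is only logarithmic. Let the columns have norm at most one, and let $\|Bw\|_2^2\le2\|w\|_2^2$ for all $k$-sparse $w$. Set $\tau^2=10^4(1/L+1/k+m/n)$. If $u\le k$ entries of a row exceed $\tau$ in magnitude, then $u^2\tau^2\le2u$. Since $2/\tau^2<k$, each row has at most $2/\tau^2\le n/(2m)$ such entries. Moreover, $\sum_iv_i\le k/\tau^2\le10^{-4}kL$. Lemma \ref{lem:col} with $r=1$ gives
\[
\Lambda(B)\ge ck\,(1/L+1/k+m/n)^{-1/2}.
\]
Conversely, with high probability a normalized random sign matrix with $m=\lceil CkL\rceil$ rows has the RIP and the $\ell_2$-robust null space property \cite[Chapters 6 and 9]{fr13}. The latter gives $\|w\|_1\le C\sqrt k\|Bw\|_2$ on $\cone$, and thus $\oL(B)\le Ck\sqrt L$.
\end{remark}

\section{Optimal designs}\label{sec:des}
In this section, we show that each of the terms in \eqref{eq:sigma} is necessary. The smallest coherence of an $m\times n$ matrix is not known in general. We therefore start from an arbitrary matrix with coherence at most $\mu$, and modify it.

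\begin{theorem}\label{th:des}
Fix $0<\varepsilon<1$. Let $k$ be sufficiently large in terms of $\varepsilon$, and let $k^{1+\varepsilon}\le m\le n\le k^{1/\varepsilon}$. Suppose that $\Phi\in\R^{m,n}$ has unit columns and coherence at most $\mu$. Then there is a matrix $B$ with $n$ unit columns, at most $(1+\varepsilon)m$ rows, coherence at most $(1+\varepsilon)\mu$, and
\[
\oL(B)\le C_\varepsilon\,k/\sigma .
\]
On this matrix, the LP has error at most $2C_\varepsilon k\Delta/\sigma$.
\end{theorem}

We append to $\Phi$ one of two blocks. The first has only $O(k\log n)$ rows, and the inner products of its columns are bounded by a constant for every choice of signs. Dense random signs would lose a logarithmic factor here.

We use a standard estimate. Let $P\in\{0,\pm1\}^{M,n}$ have a fixed support with $q$ entries in each column, and independent uniform signs on it. Let $\xi$ be a further vector of independent signs. Symmetrization over the rows and the contraction principle \cite[Chapter 11]{blm13} give
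\begin{equation}\label{eq:sym}
\begin{split}
\E\sup_{\|w\|_1\le1}\big(\E\|Pw\|_1-\|Pw\|_1\big)
&\le2\,\E\sup_{\|w\|_1\le1}\sum_i\xi_i|(Pw)_i|\\
&\le2\,\E\|P^T\xi\|_\infty\le2\sqrt{2q\log2n}.
\end{split}
\end{equation}
The last step holds because each component of $P^T\xi$ is a sum of $q$ independent signs.

\begin{lemma}\label{lem:P}
Let $t$ be a positive integer and $q$ a prime with $q^t\ge n$ and $512\,tk\log2n\le q^2\le t^2k^2$. There is $P\in\{0,\pm1\}^{q^2,n}$ with $\|P_j\|_2^2=q$, $|P_j^TP_h|\le t$ for $j\ne h$, and
\[
\|Pw\|_1\ge\frac{q^{3/2}}{8\sqrt{tk}}\|w\|_1\qquad\text{for all }w\in\cone .
\]
In particular, $\oL(P)\le8\sqrt{tkq}$.
\end{lemma}
\begin{proof}
Index the rows by $\mathbb F_q^2$. Support the columns on the graphs of $n$ distinct polynomials of degree less than $t$, and draw the signs independently. Two supports share fewer than $t$ rows, which bounds the inner products.

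Fix $w\in\cone$ with $\|w\|_1=1$ and associated set $S$. Let $S_i$ be the set of columns in $S$ whose support contains row $i$. Khintchine's inequality gives, for $S_i\neq\emptyset$,
\[
\E|(Pw)_i|\ge\frac{\|w_{S_i}\|_2}{\sqrt2}\ge\frac{\|w_{S_i}\|_1}{\sqrt{2|S_i|}} .
\]
For $j\in S$, the $q$ numbers $|S_i|$ with $j\in S_i$ add up to at most $q+tk\le2tk$. By convexity, their inverse square roots add up to at least $q^{3/2}/\sqrt{2tk}$. Hence
\[
\E\|Pw\|_1\ge\frac1{\sqrt2}\sum_{j\in S}|w_j|\sum_{i:\,j\in S_i}|S_i|^{-1/2}\ge\frac{q^{3/2}}{4\sqrt{tk}} .
\]
By the assumption on $q$, the right-hand side of \eqref{eq:sym} is at most half of this value. Any choice of signs for which the supremum in \eqref{eq:sym} does not exceed its mean has the required property.
\end{proof}

The second block is an expander with balanced rows. Its analysis follows \cite{bgiks08}, and we include it to obtain the $\ell_\infty$ form that we need.

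\begin{lemma}\label{lem:W}
For $\varepsilon,k,m,n$ as in Theorem \ref{th:des}, let $d=\lceil32/\varepsilon^2\rceil$ and $h=\lfloor\varepsilon m/d\rfloor$. There is $W\in\{0,1\}^{dh,n}$, with $d$ ones in each column and at most $2n/h$ in each row, such that for all $w\in\R^n$ and $|S|=k$,
\begin{equation}\label{eq:W}
k\|Ww\|_\infty\ge\|w_S\|_1-\tfrac14\|w\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
Take $d$ independent uniformly random partitions of the columns into $h$ parts whose sizes differ by at most one. The rows of $W$ are the indicators of the parts.

Given $u\le2k$ columns, reveal their $du$ parts one at a time. At each step, the conditional probability of repeating a part is at most $2k(2n/h)/(n-2k)\le8k/h$. The probability that some set of $u$ columns has more than $du/16$ repetitions is therefore at most
\[
\big(n\,2^d(8k/h)^{d/16}\big)^u\le(C_\varepsilon k^{-1/\varepsilon})^u .
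\]
For large $k$, the sum over $u\ge1$ is below one. We fix $W$ for which no such set exists.

Sort the columns so that $|w_1|\ge|w_2|\ge\cdots$. It suffices to consider $S=\{1,\dots,k\}$. Let $N$ be the set of rows met by $S$, so that $|N|\le dk$. Let $c_j$ count the rows in $N$ that are met both by column $j$ and by an earlier column.

For $u\le k$, we have $\sum_{j\le u}c_j\le du/16$. For $u>k$, split $\{k+1,\dots,u\}$ into at most $u/k$ groups of size at most $k$. Each group, together with $S$, contributes at most $dk/8$. Thus, $\sum_{j\le u}c_j\le du/8$ for all $u$, and summation by parts gives $\sum_jc_j|w_j|\le d\|w\|_1/8$. Separating the first column in each row of $N$ from the later ones, we obtain
\[
dk\|Ww\|_\infty\ge\|(Ww)_N\|_1\ge d\|w_S\|_1-2\sum_jc_j|w_j|\ge d\|w_S\|_1-\frac d4\|w\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:des}]
We give one construction for each summand in \eqref{eq:sigma}; the theorem follows by choosing the largest summand. Constants may depend on $\varepsilon$. Note that $L\ge\varepsilon^2\log n$.

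\emph{First summand.} Let $t=\lceil2/\varepsilon\rceil$. By Bertrand's postulate, there is a prime $q$ with $512\,tk\log2n\le q^2\le2048\,tk\log2n$. For large $k$, Lemma \ref{lem:P} applies and $q^2\le\varepsilon m$. Define
\begin{equation}\label{eq:B}
B=\begin{pmatrix}aP\\ \sqrt{1-a^2q}\;\Phi\end{pmatrix},\qquad a^2=\min\Big\{\frac{\varepsilon\mu}{t},\frac1q\Big\}.
\end{equation}
The columns have unit norm, and the coherence is at most $\mu+a^2t\le(1+\varepsilon)\mu$. Moreover,
\[
\frac{k^2}{\oL(B)^2}\ge\frac{a^2k}{64\,tq}\ge c\min\Big\{\mu\sqrt{\frac kL},\frac1L\Big\},
\]
which suffices because $s\ge1$.

\emph{Second summand.} Stack $aW$ on $\sqrt{1-a^2d}\,\Phi$, with $a^2=\varepsilon\mu/d$. The columns have unit norm and the coherence is at most $(1+\varepsilon)\mu$. By \eqref{eq:W}, $\oL(B)\le4k/a\le Ck/\sqrt\mu$.

\emph{Third summand.} Let $\beta=\varepsilon/20$ and $a^2=\beta h/(2dn)\ge cm/n$. The inner products created by $aW$ may now be much larger than $\mu$, so we cancel them in the other block. The matrix $K=a^2W^TW$ is non-negative, with column sums at most $\beta$. The binomial series thus defines a symmetric matrix $R=(I_n-K)^{1/2}$, and each column of $R-I_n$ has $\ell_1$-norm at most $1-\sqrt{1-\beta}\le\beta$. With $O=\Phi^T\Phi-I_n$, we have
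\[
B':=\begin{pmatrix}aW\\ \Phi R\end{pmatrix},\qquad B'^TB'=K+R(I_n+O)R=I_n+ROR .
\]
Every entry of $ROR-O$ has magnitude at most $((1+\beta)^2-1)\mu\le3\beta\mu$. Let $B=B'\Gamma$, where the diagonal matrix $\Gamma$ normalizes the columns. Then $0.9\le\Gamma_{jj}\le1.1$, and the coherence of $B$ is at most $\mu(1+3\beta)/(1-3\beta)\le(1+\varepsilon)\mu$. For $w\in\cone$, applying \eqref{eq:W} to $\Gamma w$ gives
\[
k\|Bw\|_\infty\ge a\,(0.45-0.275)\|w\|_1 .
\]
Hence $\oL(B)\le6k/a\le Ck\sqrt{n/m}$.
\end{proof}

The next theorem shows that \eqref{eq:54} is sharp for polynomial $n\ge k^5$, and sharp up to a factor $(\log k)^{1/4}$ for all larger $n$.

\begin{theorem}\label{th:des54}
Let $k$ be sufficiently large and $n\ge k^5$. Among the matrices with $n$ unit columns, at most $n/k$ rows, and coherence at most $1/(2k)$:
\begin{itemize}
\item[(a)] if $n\le k^D$ for a fixed integer $D$, and $k$ is large in terms of $D$, there is one with $O_D(k^2)$ rows and $\oL(B)\le C_Dk^{5/4}(\log k)^{1/4}$;
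\item[(b)] there is always one with $\oL(B)\le C\min\{k^{5/4}(\log n)^{1/2},k^{3/2}\}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take a prime $q_0\in[4Dk,8Dk]$. As in \cite{dev07}, let the columns of $\Phi$ be the normalized indicators of the graphs of $n$ distinct polynomials of degree less than $D$ over $\mathbb F_{q_0}$. Then $\Phi$ has $q_0^2$ rows and coherence at most $1/(4k)$. Use \eqref{eq:B} with $\varepsilon=1/D$ and $\mu=1/(4k)$.

(b) Let $P$ be a dense random sign matrix with $M=\lceil1024\,k\log2n\rceil$ rows. On $\cone$, Khintchine's inequality gives $\E\|Pw\|_1\ge M\|w\|_1/\sqrt{8k}$. By \eqref{eq:sym} with $q=M$ and Markov's inequality, half of this bound holds for $\|Pw\|_1$ on all of $\cone$ with probability at least $1/2$. By Hoeffding's inequality, all the inner products of distinct columns are at most $u=\sqrt{6M\log n}$ in magnitude with probability at least $1-1/n$.

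Fix $P$ with both properties and set $a^2=1/(4ku)$, so that $a^2M=O(k^{-1/2})$. Again by Hoeffding's inequality, there is a normalized sign matrix $\Phi$ with $O(k^2\log n)$ rows and coherence at most $1/(4k)$. Stacking $aP$ on $\sqrt{1-a^2M}\,\Phi$ gives an admissible matrix with $\oL(B)\le6\sqrt k/a\le Ck^{5/4}(\log n)^{1/2}$.

For the other term, take a prime $q_1\in[\sqrt n,2\sqrt n]$. Let the columns of $B$ be the normalized indicators of the graphs of $n$ distinct affine functions on $\mathbb F_{q_1}$, restricted to $4k$ fixed points. This matrix has $4kq_1\le n/k$ rows and coherence at most $1/(4k)$. In \eqref{eq:coh}, we now have $\|B\zeta\|_1\le2k^{3/2}$, whence $\oL(B)\le8k^{3/2}$.
\end{proof}

Finally, let $\Lambda_p$ and $\oL_p$ be defined as $\Lambda$ and $\oL$, with $\|Bw\|_p$ in the denominator. By the proof of Result \ref{res}, they play the same roles for an exact matrix, $\ell_p$-bounded noise, and $\ell_1$ minimization with an $\ell_p$ constraint. The optimal behavior changes at $p=4$.

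\begin{theorem}\label{th:p}
Define
\[
\lambda_p:=\begin{cases}k^{3/2-2/p},&2\le p\le4,\\ k\,(k\log k)^{1/4-1/p},&4\le p\le\infty.\end{cases}
\]
If Assumption \ref{ass} holds with $k\ge2$, $\mu=2/k$, and $m\le n/k$, then $\Lambda_p(B)\ge c\lambda_p$. For $k^5\le n\le k^D$ and $k$ large, the matrix constructed in Theorem \ref{th:des54}(a) satisfies $\oL_p(B)\le C_D\lambda_p$ for all $p\ge2$ simultaneously.
\end{theorem}
\begin{proof}
We may assume $m\ge k$. Let $w$ be the vector provided by Lemma \ref{lem:col} in the proof of Theorem \ref{th:low}. Coherence gives $\|Bw\|_2^2\le3k$. By Lemma \ref{lem:rows}, $k\|G\|_F/n\le3$ and $k\|B_j\|_4^4\le k\tau_0^2\le12$ for $j\in J$, so \eqref{eq:w} gives $\|Bw\|_4\le C$. The estimate of $\sigma$ in the proof of Theorem \ref{th:54} gives $\|Bw\|_\infty\le C(k\log k)^{-1/4}$. Since $\|w\|_1\ge k/512$, the lower bound follows by H\"older interpolation among these three norms.

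In the construction \eqref{eq:B}, $a^2$ is of order $1/k$, $q^2$ is of order $k\log k$, and $a^2q\le1/2$ for large $k$. Let $w\in\cone$ with $\|w\|_1=1$. Lemma \ref{lem:P} gives
\[
\|aPw\|_p\ge aq^{2/p-2}\|Pw\|_1\ge c_Dk^{-1}(k\log k)^{1/p-1/4}.
\]
From \eqref{eq:coh}, $\|\Phi w\|_2\ge1/(5\sqrt k)$. Since $\Phi$ has $O_D(k^2)$ rows, $\|\Phi w\|_p\ge c_Dk^{2/p-3/2}$. The first estimate covers $p\ge4$, and the second covers $p\le4$.
\end{proof}

\section{Conclusions}\label{sec:con}
We have quantified how much robustness to quantization is lost by requiring a small coherence. For $\mu\le2/k$ and $m\le n/k$, no decoder guarantees a small error unless the entrywise errors are $O(k^{-5/4}(\log k)^{-1/4})$. For $k^5\le n\le k^{O(1)}$, the LP of \cite{cfr19} reaches this limit on an incoherent matrix completed with $O(k\log k)$ suitable rows. Dropping the coherence requirement raises the tolerance to order $1/k$.

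These results concern worst-case errors at fixed column energy. They do not address dithered quantizers or the number of bits per entry. Two questions remain open: the factor $(\log k)^{1/4}$ between Theorems \ref{th:54} and \ref{th:des54}(b) for superpolynomial $n$, and a deterministic choice of the signs in Lemma \ref{lem:P}.

\end{document}
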